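# A Self-Concordant Integral Barrier for Semi-Infinite Programs of Bounded Oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre showed that integrating a scalar barrier function over the constraints of a linear semi-infinite program does not in general give a self-concordant barrier. His alternative, a sum over the local minimizers of the slack, breaks down when their number changes.

We combine the two approaches. The constraints are integrated against the expected distribution of the zeros, or of the local minimizers, of a Gaussian random slack, and the covariance matrix is optimized. Consider a strictly feasible problem with Lipschitz data on an interval, whose slack changes sign at most $k$ times for every $x\in\mathbb R^n$. We obtain a self-concordant barrier for its exact feasible set with parameter $O(n(n+\log k)^2)$. For a compact $d$-dimensional index set made of finitely many cells on which the data are $C^2$ immersions, and with at most $\bar m$ local extrema of every slack, the parameter is $O(n(nd^2+n\log n+\log\bar m)^2)$. The dimension of the integrals is bounded independently of $n$.

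An example shows that the measure has to vary: no fixed measure makes its volumetric or Lewis weight barrier self-concordant.

**AMS subject classification.** Primary: 90C34, 90C51.

**Key words.** Interior method, semi-infinite program, self-concordance, Kac–Rice formula.

## 1. Introduction

Interior-point methods for infinitely many constraints were studied early on, see [8, 18, 20]. To apply the theory of Nesterov and Nemirovskii [15], one needs a self-concordant barrier that can be written down from the constraint functions. We construct such a barrier for problems of the form

$$\text{minimize}\quad c^Tx\quad\text{s.t.}\quad a(t)^Tx\le b(t)\quad\text{for }t\in\Omega, \tag{1}$$

with $x\in\mathbb R^n$ and feasible set $\mathcal S$. The following assumption holds throughout.

**Assumption 1** *The set $\Omega$ is a compact metric space, $a$ and $b$ are continuous, and some $x$ satisfies all constraints strictly.*

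A convex $C^3$ function $\varphi$ on $\operatorname{int}(\mathcal S)$ is a $\vartheta$-self-concordant barrier if it tends to infinity at the boundary and

$$|\nabla^3\varphi(x)[h,h,h]|\le2\,\nabla^2\varphi(x)[h,h]^{3/2},\qquad(\nabla\varphi(x)[h])^2\le\vartheta\,\nabla^2\varphi(x)[h,h]. \tag{2}$$

For bounded $\mathcal S$, a path-following method then halves its bound on the optimality gap every $O(\sqrt\vartheta)$ Newton steps.

Jarre [10] compared two candidates for $\Omega=[0,1]$. The first is $\int_0^1\phi(b(t)-a(t)^Tx)\,dt$. He gave a planar example for which every choice of $\phi$ fails. The second is the sum of logarithmic barrier terms over the local minimizers of the slack $t\mapsto b(t)-a(t)^Tx$, whose number he assumed to be bounded. He stressed that it carries information about the curvature of $\mathcal S$ through $a'(t)$. Its terms appear and disappear as $x$ moves, however, and no convergence theory is given for it.

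Other known barriers cover (1) only in part.

- The universal and entropic barriers [15, 12, 3] have parameter $O(n)$, but are defined by $n$-dimensional integrals over $\mathcal S$ or its polar.
- Faybusovich [7] reduced the universal barrier to low-dimensional integrals for Chebyshev systems, where the number of sign changes is the least possible. Sums of squares [14] handle special algebraic data, and other data after approximation [16].
- For $m$ constraints, the volumetric barrier [21] has parameter $O(n\sqrt m)$ and the Lewis weight barrier of Lee and Sidford [11] has parameter $O(n\log^5m)$. See [19] for a matrix version. These bounds diverge as a discretization of $\Omega$ is refined.

In Section 2 we show that the last two barriers fail for (1), whatever measure is placed on $\Omega$. In Section 3 we let the measure depend on the ellipsoid that defines these barriers, and give three conditions that imply self-concordance. Sections 4 and 5 provide explicit measures that meet the conditions.

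For Lipschitz data on an interval with at most $k$ sign changes of the slack, the barrier is given by one integral of an elementary function of $a,b,a',b'$, minimized over a matrix. Its parameter is $O(n(n+\log k)^2)$ (Theorem 3). For piecewise $C^2$ data of full rank on a $d$-dimensional index set, with at most $\bar m$ local extrema of the slack, we integrate over the local minimizers of a random slack. The parameter is then $O(n(nd^2+n\log n+\log\bar m)^2)$ (Theorem 4).

The bounds $k$ and $\bar m$ are required for all $x\in\mathbb R^n$, whereas [10] considers interior points only. The parameters do not depend on a mesh size, a target accuracy, or the size of any derivative. We assume neither linear independence of the active constraints nor second-order conditions at the active indices.

It is convenient to work homogeneously. Put $v(t)=(b(t),-a(t))$ and identify the span of these vectors with $\mathbb R^N$, where $N\le n+1$. Let

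$$s_u(t)=v(t)^Tu,\qquad K=\{u\in\mathbb R^N\mid s_u(t)\ge0\text{ for }t\in\Omega\}.$$

By Assumption 1, $\operatorname{int}(K)$ is nonempty and consists of the $u$ with $s_u>0$ on $\Omega$. Let $u(x)$ be the orthogonal projection of $(1,x)$ onto the span. Then $x\in\operatorname{int}(\mathcal S)$ exactly when $u(x)\in\operatorname{int}(K)$. A barrier for $K$ therefore gives a barrier for $\mathcal S$ with the same parameter.

We write $|\cdot|$ for the Euclidean norm and $|v|_M=(v^TMv)^{1/2}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## 2. Barrier functions with a fixed measure

For $u\in\operatorname{int}(K)$ and a positive definite matrix $M$, let

$$z(t)=\frac{|v(t)|_M}{s_u(t)}.$$

The ellipsoid $\{u+M^{1/2}\xi\mid|\xi|\le1\}$ satisfies constraint $t$ exactly when $z(t)\le1$. Given $p>0$ and finite Borel measures $\mu_M$ on $\Omega$, define

$$\Phi(u,M)=\frac1p\int_\Omega z(t)^p\,d\mu_M(t)-\frac12\log\det M,\qquad F(u)=\inf_{M\succ0}\Phi(u,M). \tag{3}$$

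Suppose first that $\mu_M=\mu$ does not depend on $M$. Then (3) is the variational description of Lewis weights [13, 4]. Up to an additive constant, $F$ is the volumetric barrier for $p=2$, and the barrier of [11] when $\mu$ is the counting measure on a finite set. Rescaling $M$ shows that multiplying the integral by $\lambda>0$ adds $(N/p)\log\lambda$ to $F$.

**An example in $\mathbb R^4$.** Let $\Omega$ consist of $[0,1]$ and four isolated points, with the constraints

$$t^2-2tx_1+x_2\ge0\quad(0\le t\le1),\qquad x_3\pm x_1\ge0,\qquad x_2\pm x_4\ge0. \tag{4}$$

Here $N=5$ and $u(x)=(1,x)$. Suppose that $CF(1,x)$ is a self-concordant barrier for some $C>0$.

Each isolated point has positive measure, and so does $(0,1]$. Indeed, for each of these five sets there is a boundary point of $\mathcal S$ whose active indices all lie in that set. If the set had measure zero, $F\le\Phi(\cdot,I)$ would be bounded above near that point.

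For $\epsilon,\tau\in(0,1]$, put

$$T_\epsilon=\operatorname{diag}(1,\epsilon,\epsilon^2,\epsilon,\epsilon^2),\qquad u_{\epsilon,\tau}=T_\epsilon(1,1,1+\tau,2,0)^T.$$

The slack of $u_{\epsilon,\tau}$ on $[0,1]$ is $(t-\epsilon)^2+\epsilon^2\tau$. Thus this point is interior and reaches the boundary at $\tau=0$. The substitution $M\to T_\epsilon MT_\epsilon$ gives

$$F(u_{\epsilon,\tau})+\log\det T_\epsilon=\inf_{M\succ0}\Big\{\frac1p\int|g_\epsilon|_M^p\,d\mu-\frac12\log\det M\Big\},\qquad g_\epsilon=\frac{T_\epsilon v}{s_{u_{\epsilon,\tau}}}. \tag{5}$$

At the isolated points and at $t=0$, the vector $g_\epsilon$ does not depend on $\epsilon$. On $(0,1]$ we have

$$g_\epsilon(t)=\frac{(t^2,-2\epsilon t,\epsilon^2,0,0)^T}{(t-\epsilon)^2+\epsilon^2\tau}\longrightarrow(1,0,0,0,0)^T\qquad(\epsilon\to0),$$

and these vectors are uniformly bounded for fixed $\tau$.

By dominated convergence, the integral in (5) converges uniformly for $\|M\|=1$. The limit is bounded away from zero there, because the limiting vectors of positive measure span $\mathbb R^5$. The ratio of the integral to its limit thus tends to $1$ uniformly in $M$, and (5) converges to a finite value $F_0(\tau)$. The limiting vectors depend on $\tau$ only through factors $1/(1+\tau)$, so $F_0$ is bounded on $(0,1]$.

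The open unit ellipsoid of the Hessian of a self-concordant barrier lies in its domain [15, Theorem 2.1.1]. Hence the second derivative of $CF(u_{\epsilon,\tau})$ in $\tau$ is at least $\tau^{-2}$, and $CF(u_{\epsilon,\tau})+\log\tau$ is convex. Then $CF_0(\tau)+\log\tau$ is convex on $(0,1]$ as well. But it tends to $-\infty$ as $\tau\to0$, which is impossible. We have proved the following.

**Theorem 1** *For the constraints (4), there is no fixed finite measure $\mu$ and no $p>0$ for which a positive multiple of $F(1,x)$ is a self-concordant barrier.*

The same proof applies to the inhomogeneous version of (3), with $|a(t)|_M$ in the numerator of $z$. One deletes the first coordinate of $g_\epsilon$.

## 3. Self-concordance with a variable measure

In the example, the curved part of the boundary is described by an index interval of length about $\epsilon$. A fixed measure loses sight of it. The matrix $M$ records the local scale of the problem, so we use it to move the measure.

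For symmetric $X$, let

$$M_\tau=M^{1/2}\exp(2\tau X)M^{1/2}.$$

These curves are the geodesics of the usual invariant metric on the positive definite matrices, normalized to have speed $\|X\|_F$. Self-concordance along geodesics is studied in [9], and exponential curves are used for a matrix Lewis weight barrier in [19]. Given $u$ and $M$, put

$$Z=\max_{t\in\Omega}z(t),\qquad R=Z\,|u|_{M^{-1}}.$$

The Cauchy–Schwarz inequality gives $R\ge1$.

**Assumption 2** *We have $d\mu_M=\rho_M\,d\mu_I$, where $\rho_M(t)>0$ is measurable in $t$, is $C^3$ in $M$, and satisfies $\rho_I=1$ and $\rho_{\lambda M}=\rho_M$ for $\lambda>0$. There are $\kappa,m,\ell\ge1$ such that the following hold for all $M,X,t$ and all $u\in\operatorname{int}(K)$.*

*(i) The derivatives $\beta_j=\frac{d^j}{d\tau^j}\log\rho_{M_\tau}(t)\big|_{\tau=0}$ satisfy*

$$|\beta_1|\le\kappa\|X\|,\qquad|\beta_2|\le\kappa\|X\|^2,\qquad|\beta_3|\le\kappa^2\|X\|^3.$$

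*(ii) $\mu_M(\Omega)\le m$.*

*(iii) $\mu_M\{t\mid z(t)\ge Z/3\}\ge(4R)^{-\ell}$.*

In this section Assumption 2 is in force, and

$$p\ge10\max\{N\kappa,\ \ell\log(3N),\ \log m\}. \tag{6}$$

In particular, $p\ge10$.

**1.) Derivatives.** By (i) and polarization, $\rho_M(t)$ and its partial derivatives up to order three are bounded uniformly in $t$ and locally uniformly in $M$. Hence $\Phi$ is $C^3$ and may be differentiated under the integral.

We use an elementary fact. For a unit vector $\xi$ and a symmetric matrix $Y$,

$$\log|\exp(\tau Y)\xi|=\tfrac12\log\mathbb E\exp(2\tau\lambda), \tag{7}$$

where $\lambda$ is a random eigenvalue of $Y$, with probabilities given by the squared coordinates of $\xi$ in an eigenbasis. The first three derivatives at $0$ are the mean, twice the variance, and four times the third central moment of $\lambda$. Their absolute values are at most $\|Y\|$, $2\|Y\|^2$ and $8\|Y\|^3$.

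Fix $u,M$ and a direction $(h,X)$. Define

$$\omega=\frac{M^{1/2}v}{|v|_M},\qquad r=\frac{v^Th}{s_u}=z\,\omega^TM^{-1/2}h,\qquad dw=z^p\,d\mu_M,$$

$$\alpha=\omega^TX\omega,\qquad\sigma^2=|X\omega|^2-\alpha^2,\qquad\gamma=\omega^T(X-\alpha I)^3\omega,\qquad\eta=\alpha-r+\frac{\beta_1}p.$$

Note that $|\gamma|\le2\|X\|\sigma^2$. Along the curve $(u+\tau h,M_\tau)$, the first three derivatives of $\log(z^p\rho)$ at $\tau=0$ are

$$p\eta,\qquad p(r^2+2\sigma^2)+\beta_2,\qquad p(4\gamma-2r^3)+\beta_3.$$

Since $\log\det M_\tau$ is affine in $\tau$, the derivatives of $\Phi$ along this curve are

$$\Phi'=\int\eta\,dw-\operatorname{tr}X, \tag{8}$$

$$\Phi''=Q+\frac1p\int\beta_2\,dw,\qquad Q:=\int(p\eta^2+r^2+2\sigma^2)\,dw, \tag{9}$$

$$\Phi'''=\int\Big(p^2\eta^3+3p\eta(r^2+2\sigma^2)+3\eta\beta_2+4\gamma-2r^3+\frac{\beta_3}p\Big)dw. \tag{10}$$

**2.) Convexity near stationary matrices.** Let $G$ be the symmetric matrix with $\Phi'=\operatorname{tr}(GX)$ for $h=0$. It represents the Riemannian gradient of $\Phi(u,\cdot)$. Suppose that $\|G\|_F\le1/100$.

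For $X=I$ we have $\beta_1=0$, so (8) gives $w(\Omega)=N+\operatorname{tr}G\le1.01N$. By (6), $\kappa w(\Omega)/p\le0.101$. Taking $X=\xi\xi^T$ in (8) for unit vectors $\xi$, we obtain

$$\int\omega\omega^T\,dw\succeq\tfrac78I. \tag{11}$$

Now let $(h,X)$ be arbitrary. Since $\alpha^2\le3(\eta^2+r^2+\beta_1^2/p^2)$,

$$\tfrac78\|X\|_F^2\le\int(\sigma^2+\alpha^2)\,dw\le3Q+\frac{3\kappa^2w(\Omega)}{p^2}\|X\|^2\le3Q+\tfrac18\|X\|_F^2.$$

The term with $\beta_2$ in (9) is at most $\|X\|^2/8$ in absolute value. Therefore

$$\|X\|_F^2\le4Q,\qquad\Phi''\ge\tfrac12Q\ge\tfrac18\|X\|_F^2. \tag{12}$$

**3.) Existence and uniqueness of the minimizer.** Fix $u$. No unit vector $\xi$ satisfies $\xi^Tv=0$ almost everywhere for $\mu_I$. Otherwise take $M=\xi\xi^T+\epsilon I$. Then $z=O(\sqrt\epsilon)$ almost everywhere, whereas $Z$ stays bounded away from zero because $v(\Omega)$ spans $\mathbb R^N$. For small $\epsilon$ this contradicts (iii).

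Let $\lambda_1^2\ge\dots\ge\lambda_N^2$ be the eigenvalues of $M$, with $\lambda_i>0$, and let $\chi=\log(\lambda_1/\lambda_N)$. Compactness of the unit sphere gives $\int z^p\,d\mu_I\ge c_0\lambda_1^p$ for some $c_0>0$. Integrating the first bound in (i) along the geodesic from $I$ to $M/\lambda_1^2$ gives $\rho_M\ge\exp(-\kappa\chi)$. With $\theta=\log\lambda_1-\kappa\chi/p$, it follows that

$$\Phi(u,M)\ge\frac{c_0}p\exp(p\theta)-N\theta+\Big(1-\frac{N\kappa}p\Big)\chi.$$

Thus $\Phi(u,\cdot)$ has compact sublevel sets.

Consider its negative gradient flow. The function decreases at the rate $\|G\|_F^2$, so every trajectory reaches a point with $\|G\|_F\le1/100$. From then on, (12) shows that the time derivative of $\|G\|_F^2$ is at most $-\|G\|_F^2/4$. The trajectory therefore has finite length and converges to a stationary point.

By (12), each stationary point is a nondegenerate local minimizer, so its basin of attraction is open. The basins partition a connected space. Hence there is exactly one stationary point $M(u)$, and it is the global minimizer. Integrating $\|G\|_F^2$ along the flow also shows that, for every $M$,

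$$\|G\|_F^2\ge\min\{10^{-4},\ \tfrac14(\Phi(u,M)-F(u))\}. \tag{13}$$

**4.) Control of every constraint.** Let $M=M(u)$, so that $w(\Omega)=N$. We have $\omega^TM^{-1/2}u=1/z$. By (11), Hölder's inequality, (ii) and (6),

$$\tfrac78|u|_{M^{-1}}^2\le\int z^{p-2}\,d\mu_M\le N^{1-2/p}m^{2/p}\le e^{1/5}N.$$

Thus $R\le Z\sqrt{2N}$. Condition (iii) now gives $N\ge(Z/3)^p(4Z\sqrt{2N})^{-\ell}$, and so

$$Z^{p-\ell}\le3^p(3N)^{2\ell}\le3^pe^{p/5}.$$

Since $\ell\le p/10$ and $5^{0.9}>3e^{1/5}$, we conclude that

$$Z\le5,\qquad R\le5\sqrt{2N}. \tag{14}$$

The set where $z<1/2$ has $w$-measure at most $2^{-p}m\le1/8$. Discarding it and using (11),

$$Q\ge\int z^2(\omega^TM^{-1/2}h)^2\,dw\ge\tfrac14\big(\tfrac78-\tfrac18\big)|h|_{M^{-1}}^2.$$

As $|r|\le Z|h|_{M^{-1}}$, this yields

$$\max_{t\in\Omega}|r(t)|\le12\sqrt Q. \tag{15}$$

The integral $Q$ thus bounds the relative change of every single slack.

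**5.) The third derivative.** At $M=M(u)$, (12) and (15) give $\|X\|\le2\sqrt Q$ and $|\eta|\le1.1\|X\|+|r|\le15\sqrt Q$. We bound the terms of (10) in absolute value, using $N\kappa\le p/10$.

- The first two contribute at most $3p\,Q\max|\eta|\le45pQ^{3/2}$.
- The third contributes at most $3\cdot15\sqrt Q\cdot N\kappa\cdot4Q\le18pQ^{3/2}$.
- The fourth and fifth together contribute at most $24Q^{3/2}\le2.4pQ^{3/2}$.
- The last contributes at most $8N\kappa^2Q^{3/2}/p\le0.08pQ^{3/2}$.

With (12), we obtain for all $(h,X)$

$$|\Phi'''|\le66p\,Q^{3/2}\le200p\,(\Phi'')^{3/2}. \tag{16}$$

**6.) Elimination of the matrix.** Keep $M=M(u)$ and put $\Psi(h,X)=\Phi(u+h,M^{1/2}\exp(2X)M^{1/2})$. By (12) and the implicit function theorem, the minimizer $X(h)$ of $\Psi(h,\cdot)$ is $C^2$ near $h=0$. Then $\nabla F(u+h)=\nabla_h\Psi(h,X(h))$ is $C^2$, so $F$ is $C^3$.

Fix $h$, and let $\zeta(\tau)=(\tau h,X(\tau h))$ and $\psi(\tau)=F(u+\tau h)$. Differentiating the stationarity condition gives $\nabla^2\Psi[\zeta',(0,Y)]=0$ for every symmetric $Y$. Since $\zeta''$ has the form $(0,Y)$,

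$$\psi''=\nabla^2\Psi[\zeta',\zeta'],\qquad\psi'''=\nabla^3\Psi[\zeta',\zeta',\zeta'].$$

At $\tau=0$ these are (9) and (10) for the direction $\zeta'(0)$. Thus $F$ is convex, and by (16) the function $10^4p^2F$ satisfies the first inequality in (2).

From (12) and (15),

$$\nabla^2F(u)[h,h]\ge\frac1{288}\max_t\Big(\frac{v(t)^Th}{s_u(t)}\Big)^2.$$

If $u+h$ is a boundary point of $K$, it follows that $\psi''(\tau)\ge(1-\tau)^{-2}/288$, so $\psi(\tau)\to\infty$ as $\tau\to1$. For a convex function, the limit along such a segment equals the limit inferior at the boundary point [17, Theorem 7.5]. Hence $F$ has the barrier property.

Finally, the substitution $M\to\lambda^2M$ gives $F(\lambda u)=F(u)-N\log\lambda$. Consequently $\nabla^2F(u)u=-\nabla F(u)$ and $\nabla^2F(u)[u,u]=N$. The Cauchy–Schwarz inequality yields $(\nabla F(u)[h])^2\le N\,\nabla^2F(u)[h,h]$.

These six steps prove the following.

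**Theorem 2** *Under Assumptions 1 and 2, and with $p$ as in (6), the infimum in (3) is attained at a unique matrix. The function $\varphi(x)=10^4p^2F(u(x))$ is a self-concordant barrier for $\mathcal S$ with parameter $\vartheta=10^4Np^2$.*

**Discussion**

At $M=M(u)$ we have $\nabla F(u)=-\int(v/s_u)\,dw$, and $\nabla^2F(u)[h,h]$ is the minimum of the quadratic form (9) over $X$. A Newton step thus needs $M(u)$, $O(N^4)$ scalar integrals over $\Omega$, and linear algebra.

The matrix $M(u)$ can be approximated from any starting matrix. Rescale $M$ so that $w(\Omega)=N$, which does not increase $\Phi$. Then $\|G\|_F\le3N$ by (8). Move to $M_1$ along the geodesic with $X=-G/(10Np)$, and repeat.

During this move $|p\eta|\le0.33$, so $w(\Omega)\le1.4N$, and (9) gives $\Phi''\le2Np\|X\|^2$. Hence $\Phi$ decreases by at least $\|G\|_F^2/(12Np)$. By (13), an initial error $\Delta$ in $\Phi$ falls below $\delta\le1/2$ within $O(Np(\Delta+\log(1/\delta)))$ moves.

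## 4. An explicit barrier function on an interval

We now construct measures that satisfy Assumption 2.

**Assumption 3** *We have $\Omega=[0,1]$, the functions $a,b$ are Lipschitz, and for every $x\in\mathbb R^n$ the function $b(t)-a(t)^Tx$ changes sign at most $k$ times, where $k\ge1$.*

The last condition means that there are no $k+2$ increasing points with strictly alternating signs. It passes to every $s_y$, $y\in\mathbb R^N$, since $s_y$ is a limit of nonzero multiples of slacks. If every slack has at most $\bar m$ local minimizers, one may take $k=2\bar m$. Several intervals or isolated constraints, as in (4), can be joined by line segments in $v$. This adds only implied inequalities.

Let $|v\wedge v'|_M^2=|v|_M^2|v'|_M^2-(v^TMv')^2$. With $\delta_0$ the unit mass at $0$, define

$$\mu_M=\delta_0+\frac1\pi\,\frac{|v(t)\wedge v'(t)|_M}{|v(t)|_M^2}\,dt=\delta_0+\frac1\pi|\omega'(t)|\,dt. \tag{17}$$

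The second term is the classical density of zeros of $s_y$ for a centered Gaussian vector $y$ with covariance $M$, see [6]. It is unchanged when $M$ is scaled. We set $\rho_M=1$ at $t=0$ and wherever $v\wedge v'$ vanishes or is undefined.

**1.) Condition (i).** The matrix $\exp(\tau X)$ acts on exterior products of two vectors as $\exp(\tau Y)$, with $Y$ symmetric and $\|Y\|\le2\|X\|$. Apply (7) to the numerator and the denominator in (17). Both second derivatives are nonnegative, so

$$|\beta_1|\le4\|X\|,\qquad|\beta_2|\le8\|X\|^2,\qquad|\beta_3|\le80\|X\|^3.$$

Thus (i) holds with $\kappa=9$.

**2.) Condition (ii).** We use Crofton's argument. For $y$ as above, the probability that $s_y(t)$ and $s_y(t')$ have opposite signs is the angle between $\omega(t)$ and $\omega(t')$, divided by $\pi$. For any partition of $[0,1]$, the consecutive angles therefore sum to at most $\pi k$. Hence $\omega$ has length at most $\pi k$, and (ii) holds with $m=k+1$.

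**3.) Condition (iii).** If $z(0)\ge Z/3$, the mass at $0$ suffices. Otherwise there is an interval on which $z\ge Z/3$, with the values $Z/3$ and $Z$ at its ends. Across it, $\omega^TM^{-1/2}u=1/z$ changes by $2/Z$. This part of $\omega$ has length at least $2/R$, and hence measure at least $2/(\pi R)$. Thus (iii) holds with $\ell=1$.

Theorem 2 now applies.

**Theorem 3** *Let Assumptions 1 and 3 hold, and let $p=90N+10\log(k+1)$. Write $s(t)=b(t)-a(t)^Tx$. Then*

$$\varphi(x)=10^4p^2\min_{M\succ0}\left\{\frac{|v(0)|_M^p}{p\,s(0)^p}+\frac1{\pi p}\int_0^1\frac{|v(t)|_M^{p-2}\,|v(t)\wedge v'(t)|_M}{s(t)^p}\,dt-\frac12\log\det M\right\}$$

*is a self-concordant barrier for $\mathcal S$ with parameter $\vartheta=10^4Np^2=O(n(n+\log k)^2)$.*

**Discussion**

The barrier is unchanged by an increasing reparametrization of the interval, and by multiplying the constraints by a positive Lipschitz function of $t$.

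Replacing $v$ by its piecewise linear interpolant on a grid gives the discretized problem and does not increase $k$. The same bound on $\vartheta$ therefore holds for all grids and for the semi-infinite problem itself.

For polynomial data of degree $g$, the number of quadrature nodes need not grow as $x$ approaches the boundary. Let $M=M(u)$, $f=\omega'/|\omega'|$ and $0<\delta\le N^{-1/2}$. Cut $[0,1]$ at the zeros of $\omega'$, and wherever $p\log z$ or a coordinate of $\omega$ or $f$ crosses a multiple of $\delta$. Each level gives a polynomial equation of degree $O(g)$. Since $Z/R\le z\le Z$, (14) shows that there are $O(gp\log(2N)/\delta)$ pieces.

On each piece, replace the arc length of $\omega$ by its chord, and evaluate the rest of the integrand at an interior point. The relative errors in the length and in $z^p$ are $O(N\delta^2)$ and $O(\delta)$. For $|h|_{M^{-1}},\|X\|\le1$, the remaining factors in (8) and (9) have size and Lipschitz constant $O(p)$ as functions of $(\omega,f,z)$. The total error is therefore $O(N^{3/2}p\delta)$, uniformly in $u$.

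Unlike in [11], a logarithmic exponent $p$ does not suffice in this formula. Let $v$ be the polygon through the unit vectors $e_N,e_1,e_N,e_2,\dots,e_N,e_{N-1}$. Take $u=(1,\dots,1)^T$ and $M=\operatorname{diag}(1,\dots,1,\lambda^2)$. For $p\ge2$, the integral in (3) is $O(\lambda)$ as $\lambda\to0$. Optimal rescaling of $M$ gives $F(u)\le(N/p-1)\log\lambda+O(1)$, so $F(u)=-\infty$ when $2\le p<N$.

## 5. Index sets of higher dimension

In higher dimensions the zeros of a slack are no longer isolated. We use its local minimizers, as in the implicit barrier of [10]. Averaging over a random slack removes the discontinuities caused by changes in their number.

**Assumption 4** *The set $\Omega$ is a disjoint union of finitely many cells. Each cell is a point, or is homeomorphic to an open subset of $\mathbb R^j$, $1\le j\le d$, on which $v$ is $C^2$ with Jacobian of rank $j$. For every $x\in\mathbb R^n$, the restrictions of $b(t)-a(t)^Tx$ to the cells have altogether at most $\bar m$ nondegenerate local extrema. Each one-point cell counts once.*

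Nondegenerate extrema persist under small perturbations, so the bound holds for every $s_y$, $y\in\mathbb R^N$. Let $T(y)$ consist of the one-point cells and the nondegenerate local minimizers of $s_y$ on the other cells. For a centered Gaussian vector $y$ with covariance $M$, define

$$\mu_M(A)=\mathbb E\,\#(T(y)\cap A). \tag{18}$$

This measure is unchanged when $M$ is scaled, and (ii) holds with $m=\bar m$.

**1.) The density.** One-point cells have mass $1$. On a $j$-dimensional cell, let $J(t)$ be the Jacobian of $v$ and $H_y(t)$ the Hessian of $s_y$. Put $\det_+H=\det H$ for $H\succ0$, and $\det_+H=0$ otherwise. The density of $\mu_M$ is given by the Kac–Rice formula (see [1]):

$$\varrho_M(t)=\frac{\mathbb E\,[\det_+H_y(t)\mid J(t)^Ty=0]}{(2\pi)^{j/2}\det(J(t)^TMJ(t))^{1/2}}. \tag{19}$$

We recall its proof in this setting. Choose locally a $C^1$ matrix $E(t)$ whose columns form an orthonormal basis of $\ker J(t)^T$. Then $t$ is critical for $s_y$ exactly when $y=E(t)\xi$ for some $\xi$. Differentiating $J^Ty=0$ gives $J^T\partial_ty=-H_y$. The map $(t,\xi)\mapsto E(t)\xi$, between spaces of dimension $N$, thus has absolute Jacobian determinant $|\det H_y|/\det(J^TJ)^{1/2}$. The area formula yields

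$$\varrho_M(t)=\frac1{\det(J^TJ)^{1/2}}\int_{\ker J^T}\det{}_+H_y(t)\ \frac{\exp(-y^TM^{-1}y/2)}{(2\pi)^{N/2}\det M^{1/2}}\,dy, \tag{20}$$

which is (19). The critical values of this map form a null set. So, almost surely, all critical points of $s_y$ on the cells are nondegenerate.

By (20), the set where $\varrho_M>0$ does not depend on $M$. We put $\rho_M=\varrho_M/\varrho_I$ there and $\rho_M=1$ elsewhere.

**2.) Condition (i).** Fix $M$ and a point $t$ with $\varrho_M(t)>0$. The first and second partial derivatives of $v$ at $t$ span a space of dimension

$$q\le D:=d(d+3)/2.$$

Let the columns of $P$ be a basis of this space with $P^TMP=I$. Both $J^Ty$ and $H_y$ are linear functions of $\zeta=P^Ty$. Integrating (20) along $\ker P^T$ gives

$$\varrho_{M_\tau}(t)=c_1\det\Sigma_\tau^{-1/2}\int_V\det{}_+H(\zeta)\,\exp(-\tfrac12\zeta^T\Sigma_\tau^{-1}\zeta)\,d\zeta,\qquad\Sigma_\tau=P^TM_\tau P. \tag{21}$$

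Here $V\subset\mathbb R^q$ is a subspace of dimension $q-j$, and neither $V$ nor $c_1$ depends on $\tau$.

Put $B=2\|X\|$. We have $\Sigma_0=I$, and the $i$-th derivative of $\Sigma_\tau$ at $0$ has norm at most $B^i$. The first three derivatives of $\Sigma_\tau^{-1}$ therefore have norms at most $B$, $3B^2$ and $13B^3$. Those of $\frac12\log\det\Sigma_\tau$ are at most $qB/2$, $qB^2$ and $3qB^3$ in absolute value.

Normalize the integrand of (21) at $\tau=0$ to a probability density on $V$. Since $\det_+H(\zeta)$ is positively homogeneous of degree $j$, the variable $|\zeta|^2$ has the chi-square distribution with $q$ degrees of freedom. Thus $\mathbb E|\zeta|^2=q$ and $\mathbb E|\zeta|^6\le15q^3$. Moreover, $\det_+$ is log-concave. For a density proportional to a log-concave function times $\exp(-|\zeta|^2/2)$, the Brascamp–Lieb inequality [2] states that $\operatorname{Var}Y\le\mathbb E|\nabla Y|^2$.

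Let $Y_i$ be the $i$-th derivative of $-\frac12\zeta^T\Sigma_\tau^{-1}\zeta$ at $0$. The first three derivatives of the logarithm of the integral in (21) are

$$\mathbb EY_1,\qquad\mathbb EY_2+\operatorname{Var}Y_1,\qquad\mathbb EY_3+3\operatorname{Cov}(Y_1,Y_2)+\mathbb E(Y_1-\mathbb EY_1)^3.$$

The preceding facts give

$$\operatorname{Var}Y_1\le qB^2,\qquad\operatorname{Var}Y_2\le9qB^4,\qquad\operatorname{Var}(Y_1^2)\le15q^3B^4.$$

The third central moment equals $\operatorname{Cov}(Y_1,Y_1^2)-2\,\mathbb EY_1\operatorname{Var}Y_1$, so its absolute value is at most $5q^2B^3$. Adding the terms,

$$|\beta_1|\le qB,\qquad|\beta_2|\le(1+\tfrac32+1)qB^2,\qquad|\beta_3|\le(3q+\tfrac{13}2q+9q+5q^2)B^3.$$

Hence (i) holds with $\kappa=14D$.

**3.) Condition (iii).** After a linear change of coordinates we may take $M=I$. Let $z(t^*)=Z$, and let $\mathcal B$ be the open ball of radius $1/Z$ about $u-2\omega(t^*)/Z$. Recall that $\omega^Tu=1/z$. Every $y\in\mathcal B$ therefore satisfies

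$$\omega(t^*)^Ty<0,\qquad\omega(t)^Ty>\frac1{z(t)}-\frac3Z\quad\text{for all }t.$$

So the minimum of $s_y$ over $\Omega$ is negative, and every global minimizer has $z>Z/3$. The same holds for all positive multiples of $y$.

A global minimizer also minimizes $s_y$ on its own cell, and by 1.) it almost surely belongs to $T(y)$. Thus $\mu_M\{z\ge Z/3\}$ is at least the Gaussian measure of the cone generated by $\mathcal B$. That measure equals the fraction of any ball about the origin occupied by the cone. Since $\mathcal B$ lies in the ball of radius $|u|+3/Z$, the fraction is at least $(R+3)^{-N}\ge(4R)^{-N}$. Hence (iii) holds with $\ell=N$.

Theorem 2 gives our second main result.

**Theorem 4** *Let Assumptions 1 and 4 hold. Define $F$ by (3), (18) and (19), with*

$$p=10\max\{7d(d+3)N,\ N\log(3N),\ \log\bar m\}.$$

*Then $10^4p^2F(u(x))$ is a self-concordant barrier for $\mathcal S$ with parameter*

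$$\vartheta=10^4Np^2=O\big(n(nd^2+n\log n+\log\bar m)^2\big).$$

**Discussion**

The expectation in (19) is over a symmetric Gaussian matrix of order at most $d$. All integrals in the barrier thus have dimension at most $d(d+3)/2$, whatever the number of variables.

For polynomial data of degree at most $g$, $g\ge1$, on $[0,1]^d$, take the relatively open faces as cells. The rank condition is obtained by adding a term $t^Tx'$ to the slack, with $d$ new variables $x'$, and restricting the resulting barrier to $x'=0$. By Bézout's theorem, a $j$-dimensional face carries at most $(g-1)^j$ nondegenerate critical points, so $\bar m\le(g+1)^d$. For fixed $d$, the parameter is $O(n(n\log(2n)+\log g)^2)$.

More generally, suppose that Assumption 1 holds and the data are definable in an o-minimal structure. This includes semialgebraic data, and data analytic in a neighborhood of a cube. Take $v(\Omega)$ itself as the index set. Definable sets have finite $C^2$ cell decompositions, and the discrete members of a definable family have uniformly bounded cardinality [5]. Assumption 4 therefore holds for some finite $\bar m$.

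Our parameters are cubic in $n$, while that of the universal barrier is linear, and we have not optimized the constants. We do not analyze bit complexity, and we do not claim a running time below that of cutting plane methods [21]. It remains open whether integrals of bounded dimension can give a parameter nearly linear in $n$. The polygon in Section 4 shows that lowering $p$ in Theorem 3 cannot achieve this.
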